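# Exact Conditions for Task-Aware Network Coding over Butterfly and Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In task-aware network coding, receivers with different linear tasks are served through links that carry a limited number of real dimensions. Principal component analysis (PCA) at each receiver gives a lower bound on the total loss. For the butterfly network, Cheng, Chinchali and Tang found a sufficient condition for reaching this bound and, assuming an eigen-gap, a weaker necessary condition. We give necessary and sufficient conditions with no assumption on the spectrum, both for the bound to equal the infimum of the loss and for a code to attain it. With an eigen-gap, their necessary condition already makes the bound equal to the infimum, and their sufficient condition characterizes attainment. We then treat every planar network that runs from inputs on one side to outputs on the other, with arbitrary capacities and any number of receivers. There the optimal loss equals the minimum loss subject to cut-set rank inequalities alone. This gives an efficient test for tightness when each task has a unique PCA solution. Without planarity, or without uniqueness, deciding tightness is NP-hard.

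## 1 Introduction

Sensors often share a network with limited bandwidth, and their receivers use the data for different purposes. Network coding [1] lets one transmission help several receivers. Task-aware compression discards what a receiver does not need. A basic question is when the two together can serve every receiver as well as if its incoming links carried the best possible summary for its own task.

Cheng, Chinchali and Tang [2] posed this question for linear codes on the butterfly network. Their main result, Theorem 3 of [2], attains the PCA lower bound under three dimension inequalities and two spanning conditions. Their Theorem 2 shows that the inequalities are necessary if each task has an eigen-gap. They leave a gap between the two conditions, give no converse for tied eigenvalues or tasks of small rank, and ask about other topologies.

We settle the question on the butterfly network and extend the analysis to planar networks. One distinction is essential: the infimum of the loss can equal the lower bound even though no code attains it.

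**Related work.** Goela and Gastpar [3] studied linear compression over acyclic networks, giving iterative designs and cut-set lower bounds. Li et al. [4] studied task-aware compression from several sources to one decoder. Exact linear computation over finite fields is understood for broadcast to two receivers [5] and for two senders with one receiver [6]. In the latter setting the cut-set bound can be loose. Our limiting codes use the perturbation idea behind border rank [7], and unattained infima are also known in sparse matrix factorization [8].

Our planar theorem has close relatives in algebraic geometry. Planar networks parametrize positroid cells [9], whose complex Zariski closures are defined by rank conditions [10]. Loss minimization requires approximation of every real point by real codes, which Zariski density alone does not give. We prove this real statement directly. The proof borrows a matrix embedding of Brown, Goodearl and Yakimov [11] and the idea of removing one "bridge" at a time, as presented in [12].

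**Contributions.** First, we characterize tightness and attainment of the lower bound on the butterfly network for all tasks (Theorems 3 and 4). With an eigen-gap, the spanning conditions of [2] can be dropped at the price of a large decoder gain, whose order we determine (Corollary 5 and Proposition 6). Second, we show that cut-set rank inequalities determine the optimal loss on planar networks (Theorem 7 and Corollary 8). Third, we turn these conditions into algorithms and prove NP-hardness when either hypothesis of the planar test is removed (Theorem 10).

## 2 Preliminaries

### 2.1 An Example

Consider the butterfly network, with edges (1,3), (1,5), (2,4), (2,5), (5,6), (6,3) and (6,4), each carrying one real number. Let $x_1,x_2,x_3$ be uncorrelated with zero mean and unit variance. Nodes 1 and 2 observe $(x_1,x_2)$ and $(x_2,x_3)$. Nodes 3 and 4 want $(x_2,x_3)$ and $(x_1,x_2)$.

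This is the configuration of Fig. 2(a) in [2], where no code has zero loss. Now send
$$x_2+\epsilon x_1 \text{ on } (1,3),\qquad x_2+\epsilon x_3 \text{ on } (2,4),\qquad x_2+\epsilon x_1+\epsilon x_3 \text{ on } (5,6).$$
Node 3 subtracts its two signals and divides by $\epsilon$ to obtain $x_3$. It also knows $x_2$ up to the error $\epsilon x_1$. Node 4 is symmetric. The total loss is $2\epsilon^2$, so the infimum is zero.

### 2.2 Task-aware PCA

Let $x\in\mathbb R^n$ have zero mean and positive definite covariance $\Psi=LL^\top$. We identify the signal $v^\top L^{-1}x$ with the vector $v$, and write $\Pi_T$ for the orthogonal projection onto a subspace $T$.

A receiver with task matrix $K$ wants $Kx$. Put $S=L^\top K^\top KL$. If its signals span $T$ and it outputs $Mx$, then $ML=ML\Pi_T$, so its mean squared error is
$$\|(K-M)L\|_F^2=\operatorname{Tr}\big(S(I-\Pi_T)\big)+\|KL\Pi_T-ML\|_F^2. \tag{1}$$
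The least-squares decoder makes the last term zero.

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $S$, set $\mu_{n+1}=0$, and fix $1\le k\le n$. Let $P$ be the sum of the eigenspaces with eigenvalue greater than $\mu_k$, and $Q$ the sum of those with eigenvalue at least $\mu_k$. Let $U$ be spanned by $k$ leading orthonormal eigenvectors, and put $\kappa=\min\{k,\operatorname{rank}S\}$. The following standard fact is derived in Appendix A.

**Lemma 1.** If $\dim T\le k$, then
$$\Delta(T):=\operatorname{Tr}\big(S(I-\Pi_T)\big)-\sum_{j>k}\mu_j\ \ge\ \tfrac12(\mu_k-\mu_{k+1})\|\Pi_T-\Pi_U\|_F^2 .$$
Moreover, $\Delta(T)=0$ if and only if $P\subseteq T\subseteq Q$ and $\dim T\ge\kappa$.

We call $T$ *optimal* if $\dim T\le k$ and $\Delta(T)=0$.

### 2.3 Linear Algebra

Write $\dim(T\mid A)=\dim(T+A)-\dim A$. We use three standard facts.

- **Adapted bases.** Given two chains of subspaces of a finite-dimensional space, there is a basis such that each member of either chain is spanned by basis vectors.
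- **Generic choices.** Finitely many nonzero real polynomials are simultaneously nonzero on a dense set. Hence finitely many matrices depending polynomially on common parameters reach their maximum ranks simultaneously.
- **Rado's theorem** [13]. Given subspaces $V_1,\dots,V_N$, the largest dimension spanned by vectors $v_j\in V_j$ is
$$\min_{J\subseteq\{1,\dots,N\}}\Big(\dim\sum_{j\in J}V_j+N-|J|\Big).$$

## 3 Problem Formulation

**Network.** A network is a finite directed acyclic graph with positive integer capacities. We regard an edge of capacity $c$ as $c$ parallel *wires*, each carrying one real number. There are also $n$ input wires, carrying $x_1,\dots,x_n$. Receiver $i$ has a task matrix $K_i\in\mathbb R^{m_i\times n}$, at least one incoming wire, and $m_i$ output wires. Put $m=\sum_i m_i$.

**Codes.** A code assigns to each node a real matrix mapping its incoming signals to its outgoing signals. The outputs are then $Mx$, where $M\in\mathbb R^{m\times n}$ is the *transfer matrix*. The rows belonging to receiver $i$ form the block $M_i$.

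**Task objectives.** The total loss is $\mathcal L(M)=\sum_i\|(K_i-M_i)L\|_F^2$. Its infimum over all codes is $\mathcal L^*$.

**Lower bound.** Let $k_i$ be the smaller of $n$ and the number of wires entering receiver $i$. Define $S_i,\mu^{(i)}_j,P_i,Q_i,U_i,\kappa_i$ as in Section 2.2, with $k=k_i$. Lemma 1 gives
$$\mathcal L^*\ge\mathcal L_{\rm lb}:=\sum_i\sum_{j>k_i}\mu^{(i)}_j .$$
The bound is *tight* if $\mathcal L^*=\mathcal L_{\rm lb}$. It is *attained* if some code has loss $\mathcal L_{\rm lb}$.

**Butterfly network.** As in [2], all seven edges have capacity $Z$ with $1\le Z\le n$, so $k_3=k_4=k:=\min\{2Z,n\}$. Node 1 observes the first $a$ coordinates and node 2 the last $b$, where $a+b\ge n$. Shared coordinates enter through an auxiliary node that copies them to both. Node 6 forwards its input unchanged, since any processing there can be moved to the receivers.

Let $A_3$ and $A_4$ be the spans of the signals observed at nodes 1 and 2, the sources adjacent to receivers 3 and 4. They are spanned by the first $a$ and the last $b$ rows of $L$. In particular, $A_3+A_4=\mathbb R^n$.

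## 4 Analysis

Sections 4.1 and 4.2 concern the butterfly network, with $i\in\{3,4\}$. Section 4.3 treats planar networks.

### 4.1 The Optimal Loss

Edge (5,6) can carry any $Z$ signals, because each signal is the sum of one from $A_3$ and one from $A_4$. Let $W$ be their span. Enlarging $W$ cannot increase the least-squares loss, so we take $\dim W=Z$. Receiver $i$ gets $Z$ further signals from $A_i$. Thus the possible received spaces $T_i$ are exactly those satisfying
$$W\subseteq T_i\subseteq W+A_i,\qquad \dim T_i\le 2Z. \tag{2}$$

Call $(W,T_3,T_4)$ *admissible* if $\dim W=Z$ and the following weaker conditions hold:
$$W\subseteq T_i,\qquad \dim(T_i\mid A_i)\le Z,\qquad \dim T_i\le 2Z. \tag{3}$$

**Lemma 2.** $\mathcal L^*$ is the minimum of $\sum_i\operatorname{Tr}(S_i(I-\Pi_{T_i}))$ over admissible triples.

*Proof.* For fixed dimensions, admissible triples form a closed subset of a product of Grassmannians. Hence the minimum exists. Since (2) implies (3), it is at most $\mathcal L^*$. It remains to approximate an admissible triple by codes.

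Put $d_i=\dim T_i-\dim(W+(T_i\cap A_i))$. Then
$$d_i=\dim(T_i\mid A_i)-\dim(W\mid A_i)\le Z-\dim(W\mid A_i)=\dim(W\cap A_i).$$
The construction has three steps.

i) Choose $X_i\subseteq T_i\cap A_i$ with $W\oplus X_i=W+(T_i\cap A_i)$. Choose $t_{i,1},\dots,t_{i,d_i}$ completing a basis of this space to a basis of $T_i$. Then $\dim X_i+d_i=\dim T_i-Z\le Z$.

ii) Choose independent vectors $w_{i,1},\dots,w_{i,d_i}\in W\cap A_i$, and a linear map $f_i:W\to\mathbb R^n$ with $f_i(w_{i,j})=t_{i,j}$. Since $A_3+A_4=\mathbb R^n$, there are linear maps $g_i:W\to A_i$ with $f_3-f_4=g_4-g_3$. Put $f=f_3+g_3=f_4+g_4$.

iii) On edge (5,6), send $w+\epsilon f(w)$ for $w$ in a basis of $W$. On the direct edge to receiver $i$, send a basis of $X_i$ and the vectors $w_{i,j}+\epsilon g_i(w_{i,j})$. These are at most $Z$ vectors of $A_i$.

By subtraction, receiver $i$ obtains $\epsilon t_{i,j}$. For $\epsilon\ne0$, its received space $T_i^\epsilon$ is therefore spanned by $X_i$, the $t_{i,j}$, and the vectors $w+\epsilon f(w)$. At $\epsilon=0$ these give a basis of $T_i$. Hence $\Pi_{T_i^\epsilon}\to\Pi_{T_i}$, and (1) completes the proof. ∎

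### 4.2 Necessary and Sufficient Conditions

Without an eigen-gap, a receiver may have infinitely many optimal subspaces, and the two receivers' choices must be coordinated. We encode this with two chains in $Q_3\cap Q_4$ and a few integers:

| $s$ | $F_{i,s}$ | $\alpha_{i,s}$ |
|---|---|---|
| 1 | $P_i\cap Q_3\cap Q_4$ | $\dim P_i-Z$ |
| 2 | $(P_i+A_i)\cap Q_3\cap Q_4$ | $\dim(P_i+A_i)-\dim A_i$ |
| 3 | $Q_3\cap Q_4$ | $Z$ |

Also put
$$\beta_i=\kappa_i-\dim(Q_i\cap A_i),\qquad V_{st}=F_{3,s}\cap F_{4,t}.$$
The *type* of a nonzero vector $v\in Q_3\cap Q_4$ is the pair $(s,t)$ of least indices with $v\in F_{3,s}$ and $v\in F_{4,t}$.

**Theorem 3 (tightness).** The lower bound is tight if and only if
$$\alpha_{i,2}\le Z,\qquad \beta_i\le Z\qquad(i=3,4), \tag{4}$$
$$\alpha_{3,s}+\alpha_{4,t}\le Z+\dim V_{st}\qquad(s,t=1,2,3). \tag{5}$$

*Proof.* By Lemmas 1 and 2, tightness means that some admissible triple has both $T_i$ optimal. Such a triple has $W\subseteq Q_3\cap Q_4$.

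*Eliminating $T_i$.* Fix a $Z$-dimensional $W\subseteq Q_3\cap Q_4$. We claim that an optimal $T_i$ satisfying (3) exists exactly when
$$\dim(P_i+W)\le2Z,\qquad \dim(P_i+W\mid A_i)\le Z,\qquad \beta_i\le Z. \tag{6}$$
The first two conditions are necessary because $P_i+W\subseteq T_i$. The third is necessary because $\kappa_i\le\dim T_i\le\dim(Q_i\cap A_i)+Z$.

Conversely, assume (6). If $\dim(P_i+W)\ge\kappa_i$, take $T_i=P_i+W$. Otherwise enlarge $P_i+W$ inside $Q_i$ to dimension $\kappa_i$, using vectors of $Q_i\cap A_i$ for as long as possible. If only such vectors are used, the dimension modulo $A_i$ is unchanged. If others are needed, then $T_i\cap A_i=Q_i\cap A_i$, so $\dim(T_i\mid A_i)=\beta_i\le Z$. This proves the claim.

We have
$$\dim(P_i+W)=\dim P_i+Z-\dim(W\cap F_{i,1}),$$
$$\dim(P_i+W\mid A_i)=\alpha_{i,2}+Z-\dim(W\cap F_{i,2}).$$
So the bound is tight exactly when $\beta_3,\beta_4\le Z$ and some $Z$-dimensional $W$ satisfies
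$$\dim(W\cap F_{i,s})\ge\alpha_{i,s}\quad\text{for all }i,s. \tag{7}$$

*Necessity.* Condition (7) gives $\alpha_{i,2}\le Z$. It also gives (5), because $W\cap F_{3,s}$ and $W\cap F_{4,t}$ are subspaces of $W$ whose intersection lies in $V_{st}$.

*Sufficiency.* Take a basis of $Q_3\cap Q_4$ adapted to both chains. Set $F_{i,0}=\{0\}$ and $\alpha_{i,0}=0$. Build a flow network from two paths
$$p_0\to p_1\to p_2\to p_3,\qquad q_3\to q_2\to q_1\to q_0 .$$
Give $p_s\to p_{s+1}$ capacity $Z-\alpha_{3,s}$, and give $q_{t+1}\to q_t$ capacity $Z-\alpha_{4,t}$. These are nonnegative by (4) and $\dim P_i\le2Z$. For each basis vector of type $(s,t)$, add an arc $p_s\to q_t$ of capacity one.

Consider a cut separating $p_0$ from $q_0$. Let $s$ be maximal with $p_0,\dots,p_s$ on the source side, and let $t$ be maximal with $q_0,\dots,q_t$ on the sink side. The cut has capacity at least
$$(Z-\alpha_{3,s})+(Z-\alpha_{4,t})+\dim(F_{3,s}\cap F_{4,t}).$$
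This is at least $Z$, by (5) if $s,t\ge1$ and trivially otherwise. Hence there is an integral flow of value $Z$. It selects $Z$ basis vectors, at most $Z-\alpha_{i,s}$ of which lie outside $F_{i,s}$. Their span satisfies (7). ∎

Attainment depends on how many transmitted vectors have each type. In a $3\times3$ table, let $\mathcal D_{3,s}$ be the set of cells in the first $s$ rows, and $\mathcal D_{4,s}$ the set of cells in the first $s$ columns. Define
$$\mathcal R_i=\big\{(1,\{0\},\alpha_{i,1}),\ (2,A_i,\alpha_{i,2}),\ (3,A_i,\beta_i),\ (3,\{0\},Z)\big\}.$$

**Theorem 4 (attainment).** The lower bound is attained if and only if there is a $3\times3$ table of nonnegative integers $z_{uv}$ with sum $Z$ such that
$$\dim\Big(\sum_{(u,v)\in\mathcal D}V_{uv}\ \Big|\ C\Big)+\sum_{(u,v)\in\mathcal D_{i,s}\setminus\mathcal D}z_{uv}\ \ge\ \gamma \tag{8}$$
for all $i\in\{3,4\}$, all $(s,C,\gamma)\in\mathcal R_i$ and all $\mathcal D\subseteq\mathcal D_{i,s}$.

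*Proof.* Attainment means that (2) holds with both $T_i$ optimal. Fix a $Z$-dimensional $W\subseteq Q_3\cap Q_4$. We need
$$P_i+W\subseteq T_i\subseteq Q_i\cap(W+A_i)=W+(Q_i\cap A_i),\qquad \kappa_i\le\dim T_i\le 2Z .$$
Such a $T_i$ exists exactly when
$$\dim(P_i+W)\le2Z,\qquad P_i\subseteq W+A_i,\qquad \dim\big(W+(Q_i\cap A_i)\big)\ge\kappa_i .$$
The first condition says $\dim(W\cap F_{i,1})\ge\alpha_{i,1}$. The second says that $W\cap(P_i+A_i)$ maps onto $(P_i+A_i)/A_i$. The third says $\dim(W\mid A_i)\ge\beta_i$.

Hence the bound is attained exactly when some $W\subseteq Q_3\cap Q_4$ of dimension at most $Z$ satisfies
$$\dim(W\cap F_{i,s}\mid C)\ge\gamma\quad\text{for all }i\text{ and }(s,C,\gamma)\in\mathcal R_i. \tag{9}$$
The last member of $\mathcal R_i$ forces $\dim W=Z$.

Suppose that $W$ satisfies (9). Take a basis of $W$ adapted to the chains $W\cap F_{3,s}$ and $W\cap F_{4,t}$, and let $z_{uv}$ count its vectors of type $(u,v)$. The space $W\cap F_{i,s}$ is spanned by the basis vectors with type in $\mathcal D_{i,s}$. Its dimension modulo $C$ is therefore at most the left side of (8). Thus (8) holds.

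Conversely, given a table, choose $z_{uv}$ generic vectors from each $V_{uv}$. Apply Rado's theorem in $\mathbb R^n/C$ to the vectors chosen for the cells of $\mathcal D_{i,s}$. For a subset $J$ of these vectors, let $\mathcal D$ be the set of cells it uses. Rado's expression for $J$ is at least the left side of (8), so the generic rank modulo $C$ is at least $\gamma$.

These vectors lie in $F_{i,s}$, and one generic choice works for all requirements simultaneously. The span of all $Z$ chosen vectors therefore satisfies (9). ∎

In our notation, the necessary condition of [2] is
$$\dim(U_3+U_4)\le3Z,\qquad \dim(U_i\cap A_i)\ge\min\{Z,n-Z\}\quad(i=3,4). \tag{N}$$
Their sufficient condition adds
$$U_i=(U_i\cap A_i)+(U_3\cap U_4)\quad(i=3,4). \tag{S}$$
Without an eigen-gap these conditions can miss attainable cases. For example, if $n=4$, $Z=2$ and $a=1$, then (N) fails for every choice of eigenvectors. Yet any two rank-one tasks can be served exactly through edge (5,6). With an eigen-gap, each of their two conditions turns out to be exact for a different question.

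**Corollary 5.** Suppose $\mu^{(i)}_k>\mu^{(i)}_{k+1}$ for $i=3,4$. The bound is tight if and only if (N) holds. It is attained if and only if (N) and (S) hold.

*Proof.* The only optimal subspaces are $T_i=U_i$. By Lemma 2, tightness is equivalent to $\dim(U_3\cap U_4)\ge Z$ together with $\dim(U_i\cap A_i)\ge k-Z$. If $2Z\le n$, the first inequality is $\dim(U_3+U_4)\le3Z$. If $2Z>n$, both forms of it hold automatically. Since $k-Z=\min\{Z,n-Z\}$, we obtain (N).

Attainment gives $W\subseteq U_3\cap U_4$ with $U_i=W+(U_i\cap A_i)$, which implies (S).

The converse is Theorem 3 of [2], and it also has a short proof. By (S), $U_3\cap U_4$ maps onto each quotient $U_i/(U_i\cap A_i)$. By (N), these quotients have dimension at most $Z$. So a generic $Z$-dimensional $W\subseteq U_3\cap U_4$ maps onto both, and (2) holds. ∎

When (S) fails, approaching the bound requires amplification at the decoders. Appendix B proves the following exact order.

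**Proposition 6.** Assume the eigen-gaps of Corollary 5, and suppose that (N) holds but (S) fails. Consider codes in which every received signal has variance at most one and each decoding matrix has Frobenius norm at most $\Gamma$. The infimum of their loss is $\mathcal L_{\rm lb}+\Theta(\Gamma^{-2})$ as $\Gamma\to\infty$, with constants depending on the instance.

### 4.3 Planar Networks

We call a network *planar* if it can be drawn in a horizontal strip without crossings so that:

- every wire runs strictly downward;
- the input wires start on the top line, in the order $1,\dots,n$;
- the output wires end on the bottom line, in the order $1,\dots,m$.

The butterfly network is planar, with any seven capacities and with shared observations.

For a set $\mathcal I$ of inputs and a set $\mathcal J$ of outputs, let $c(\mathcal J,\mathcal I)$ be the least number of wires meeting every path from $\mathcal I$ to $\mathcal J$. Input and output wires may be used. Every transfer matrix satisfies the *cut inequalities*
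$$\operatorname{rank}M[\mathcal J,\mathcal I]\le c(\mathcal J,\mathcal I). \tag{10}$$
Indeed, when the other inputs are zero, the outputs in $\mathcal J$ are linear functions of the signals on such a cut. By Menger's theorem, routing achieves equality for any one pair $(\mathcal J,\mathcal I)$.

**Theorem 7.** For a planar network and $M\in\mathbb R^{m\times n}$, the following are equivalent.

(a) $M$ is a limit of transfer matrices of real codes.

(b) $M$ satisfies (10) for all $\mathcal I,\mathcal J$.

(c) $M$ satisfies (10) whenever $\mathcal I$ and $\mathcal J$ are intervals.

Say that task $i$ has a *unique PCA solution* if $\mu^{(i)}_{k_i}>\mu^{(i)}_{k_i+1}$ or $\mu^{(i)}_{k_i+1}=0$. That solution is $M_i^\star=K_iL\Pi_{U_i}L^{-1}$. In the second case it equals $K_i$.

**Corollary 8.** On every planar network,
$$\mathcal L^*=\min\{\mathcal L(M): M\text{ satisfies (10) for all intervals }\mathcal I,\mathcal J\}.$$
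If all tasks have unique PCA solutions, the lower bound is tight if and only if the stacked matrix $M^\star$ satisfies these inequalities.

*Proof.* The loss is continuous and tends to infinity with $\|M\|_F$, so Theorem 7 gives the formula. Every feasible $M$ has $\operatorname{rank}M_i\le k_i$. Apply (1) and Lemma 1 with $T$ the row space of $M_iL$. They show that $\mathcal L(M)=\mathcal L_{\rm lb}$ exactly when $M=M^\star$. ∎

To prove Theorem 7, associate with a matrix $M$ having rows $v_1,\dots,v_m$ the list
$$\Lambda(M)=(e_n,\dots,e_1,\ v_1,\dots,v_m,\ e_n,\dots,e_1),$$
where the $e_j$ are the unit row vectors. For a set $E$ of positions, let $\rho_M(E)$ be the rank of the entries at those positions.

Let $\mathcal J$ index the rows selected by $E$, and let $\mathcal I$ index the unit vectors that $E$ selects from neither end. Then
$$\rho_M(E)=n-|\mathcal I|+\operatorname{rank}M[\mathcal J,\mathcal I]. \tag{11}$$
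If $E$ is an interval containing a row of $M$, then $\mathcal I$ and $\mathcal J$ are intervals. We need the following perturbation lemma, proved in Appendix C.

**Lemma 9.** Let $M,G\in\mathbb R^{m\times n}$ satisfy $\rho_M\le\rho_G$ on intervals. Then $M$ is a limit of real matrices $N$ with $\rho_N=\rho_G$ on intervals and $\rho_N\ge\rho_G$ on all sets.

*Proof of Theorem 7.* Upper bounds on rank pass to limits, so (a) implies (b). Clearly (b) implies (c). We prove that (c) implies (a) in two steps.

*Step 1: reduction to row operations.* A *circuit* starts with an arbitrary diagonal $n\times n$ matrix and applies a fixed sequence of operations of four kinds:

1. multiply a row by a free parameter;
2. insert a zero row;
3. delete a row;
4. add to a row a free multiple of an adjacent row.

Move a horizontal line down the drawing, passing one node at a time. Each node replaces $p$ consecutive wires by $q$ consecutive wires through an arbitrary $q\times p$ matrix. To simulate it, insert zero rows to reach $d=\max\{p,q\}$ rows, apply an arbitrary $d\times d$ matrix, and delete $d-q$ rows.

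By Gaussian elimination, every $d\times d$ matrix is a product of a bounded number of operations of kinds 1 and 4. Here a swap of adjacent rows takes three additions and one scaling. Every such operation can also be set to the identity. Repeating the list of all of them sufficiently often therefore produces all $d\times d$ matrices. So the transfer matrices of the network are exactly the outputs of one circuit.

For a circuit, let $r(E)$ be the maximum of $\rho_G(E)$ over its outputs $G$. A generic output reaches all these maxima simultaneously. By (11) and Menger's theorem, (c) gives $\rho_M\le r$ on intervals. It now suffices to prove:

> For every circuit, each $M$ with $\rho_M\le r$ on intervals is a limit of outputs.

*Step 2: induction on the number of operations.* With no operations, the intervals $(e_j,\dots,e_1,v_1,\dots,v_j)$ and $(v_j,\dots,v_n,e_n,\dots,e_j)$ force
$$v_j\in\operatorname{span}(e_1,\dots,e_j)\cap\operatorname{span}(e_j,\dots,e_n).$$
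Thus $M$ is diagonal and is itself an output.

Now let $r$ and $r'$ be the rank functions before and after the last operation, and suppose $\rho_M\le r'$ on intervals. It suffices to obtain $M$ by that operation from some $M_0$ with $\rho_{M_0}\le r$ on intervals.

For a scaling, $r'=r$ and we take $M_0=M$. For an insertion, the inserted position has $r'$-rank zero. That row of $M$ is therefore zero, and we delete it.

For a deletion at list position $p$, insert a zero row into $M$ there. For every interval $E$, the set $E\setminus\{p\}$ is an interval of the shorter list, so
$$\rho_{M_0}(E)=\rho_M(E\setminus\{p\})\le r'(E\setminus\{p\})\le r(E).$$

Finally, suppose the operation adds a multiple of entry $p+1$ to entry $p$. The other direction is symmetric. By Lemma 9 and a passage to the limit, we may assume
$$\rho_M=r'\text{ on intervals},\qquad \rho_M\ge r'\text{ on all sets}. \tag{12}$$
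Write $\Lambda(M)=(y_1,y_2,\dots)$. We form $M_0$ by replacing $y_p$ with $y_p-ty_{p+1}$ for a suitable $t$.

If a set omits $p$, or contains both $p$ and $p+1$, then $r=r'$ on it and the replacement does not change its rank. Only the intervals $[j,p]$ remain. Such an interval imposes no condition if $r([j,p])=r([j,p-1])+1$. Otherwise it is enough to have
$$y_p-ty_{p+1}\in\operatorname{span}(y_j,\dots,y_{p-1}).$$
These spans are nested. So it suffices to treat the largest $j\le p$ with $r([j,p])=r([j,p-1])$. Such an index exists, since $j=1$ qualifies.

Let $H$ be the span for this $j$. By (12),
$$d:=\dim H=r([j,p-1])=r([j,p]).$$
If $y_p\in H$, take $t=0$. Otherwise,
$$d+1=r'([j,p])\le r'([j,p+1])=r([j,p+1])\le d+1 .$$
Put $E=[j,p-1]\cup\{p+1\}$. In a generic output of the shorter circuit, entry $p$ lies in the span of entries $j,\dots,p-1$. Hence $r(E)=r([j,p+1])=d+1$. Using (12) again,
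$$\rho_M(E)\ge r'(E)=r(E)=d+1=\rho_M([j,p+1]).$$
Thus $y_p\in H+\mathbb Ry_{p+1}$, which supplies $t$. ∎

## 5 Algorithm

Assume that the eigenspaces are given and arithmetic is exact.

On the butterfly network, tightness is decided by the thirteen inequalities (4) and (5). When they hold, the flow in the proof of Theorem 3 and the construction in Lemma 2 give codes approaching the bound.

Attainment is decided by a fixed number of rank computations and a search through $O(Z^8)$ tables. Given a valid table, draw $z_{uv}$ independent standard Gaussian vectors from each $V_{uv}$. With probability one their span satisfies (9). Completing it to $T_3,T_4$ as in the proof of Theorem 4 and using least-squares decoders gives an optimal code.

On a planar network with unique PCA solutions, Corollary 8 decides tightness with $O(m^2n^2)$ rank and maximum-flow computations. Both hypotheses matter.

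**Theorem 10.** Deciding tightness and deciding attainment are both NP-hard in each of these cases:

(a) planar networks, even trees, with tied eigenvalues allowed;

(b) general networks with unique PCA solutions.

In case (b), the criterion of Corollary 8 already fails with three receivers.

*Proof.* We reduce from vertex cover [14]. Take a graph on $\{1,\dots,n\}$ and an integer $1\le w<n$. Let $\Psi=I$. All inputs enter one source, which has an edge of capacity $w$ to a hub. For each graph edge $\{u,v\}$, create a receiver that wants $(x_u,x_v)$, and put $H_{uv}=\operatorname{span}(e_u,e_v)$. We may assume that the hub receives a space $W$ of dimension exactly $w$.

For (a), join the hub to each receiver with capacity one. The receiver can be sent any line $T\subseteq W$, which is optimal exactly when $T\subseteq H_{uv}$.

For (b), join the hub to each receiver with capacity $w$, and join the source to each receiver with capacity one. The receiver can be sent any $(w+1)$-dimensional $T\supseteq W$, which is optimal exactly when $T\supseteq H_{uv}$. Each task has rank $2\le w+1$, so its PCA solution is unique.

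In both cases smaller received spaces cannot help, and the listed choices form a compact set. So tightness and attainment coincide. Both hold exactly when some $w$-dimensional $W$ meets every $H_{uv}$ nontrivially.

A vertex cover of size $w$ gives such a $W$, spanned by its unit vectors. Conversely, given $W$, choose $n-w$ unit vectors spanning a complement of $W$. This complement contains no $H_{uv}$. The other $w$ indices therefore form a vertex cover.

Finally, take construction (b) for a triangle with $w=1$. There is no cover of size one, so the bound is not tight. Among any three output wires, at most one receiver contributes two, and that receiver can use the hub. Hence $c(\mathcal J,\mathcal I)=\min\{|\mathcal I|,|\mathcal J|\}$, and every matrix satisfies (10). ∎

**Limitation.** The results concern one-shot linear codes on noiseless links. When the bound is not tight, Lemma 2 and Corollary 8 describe the optimal loss exactly, but the resulting minimizations are still non-convex.

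## 6 Conclusion

We determined when the PCA lower bound is tight and when it is attained on the butterfly network, for arbitrary linear tasks. With an eigen-gap, the instances between the two conditions of [2] are exactly those where the bound can be approached but not attained. On planar networks, cut inequalities describe all limits of linear codes and hence determine the optimal loss. We leave open the complexity of attainment on planar networks with unique PCA solutions, and the decoder gain needed to approach the bound there.

## References

[1] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung. Network information flow. *IEEE Trans. Inf. Theory* 46, 2000.

[2] J. Cheng, S. Chinchali and A. Tang. Task-aware network coding over butterfly network. arXiv:2201.11917, 2022; also ISIT 2023. Numbering refers to the arXiv version.

[3] N. Goela and M. Gastpar. Reduced-dimension linear transform coding of correlated signals in networks. *IEEE Trans. Signal Process.* 60, 2012.

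[4] P. Li et al. Task-aware distributed source coding under dynamic bandwidth. NeurIPS, 2023.

[5] H. Sun and S. A. Jafar. On the capacity of computation broadcast. arXiv:1903.07597, 2019.

[6] H. Sun. Capacity meets the four subspace problem: distributed linear computation and the cross-ratio. arXiv:2610.42023, 2026.

[7] D. Bini, M. Capovani, F. Romani and G. Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. *Inf. Process. Lett.* 8, 1979.

[8] Q.-T. Le, E. Riccietti and R. Gribonval. Does a sparse ReLU network training problem always admit an optimum? arXiv:2306.02666, 2023.

[9] A. Postnikov. Total positivity, Grassmannians, and networks. arXiv:math/0609764, 2006.

[10] A. Knutson, T. Lam and D. Speyer. Positroid varieties: juggling and geometry. *Compos. Math.* 149, 2013.

[11] K. A. Brown, K. R. Goodearl and M. Yakimov. Poisson structures on affine spaces and flag varieties. I. Matrix affine Poisson space. *Adv. Math.* 206, 2006.

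[12] T. Lam. Totally nonnegative Grassmannian and Grassmann polytopes. arXiv:1506.00603, 2015.

[13] R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942. For the rank form, see H. Perfect, A generalization of Rado's theorem on independent transversals, *Proc. Cambridge Philos. Soc.* 66, 1969.

[14] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[15] A. Björner and F. Brenti. *Combinatorics of Coxeter Groups*. Springer, 2005.

## Appendix

### A. Task-aware PCA Derivation

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $S$, ordered by decreasing eigenvalue, with the first $k$ spanning $U$. Put $p_j=\|\Pi_Tu_j\|^2$. Then $0\le p_j\le1$ and $\sum_jp_j=\dim T$, so
$$\Delta(T)=\sum_{j\le k}(\mu_j-\mu_k)(1-p_j)+\sum_{j>k}(\mu_k-\mu_j)p_j+\mu_k(k-\dim T).$$
All terms are nonnegative. They vanish exactly when $P\subseteq T\subseteq Q$ and either $\mu_k=0$ or $\dim T=k$. If $\mu_k>0$, then $\kappa=k$. If $\mu_k=0$, then $\kappa=\dim P$. This proves the equality condition of Lemma 1.

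The same identity gives
$$\Delta(T)\ge(\mu_k-\mu_{k+1})\Big(\sum_{j>k}p_j+k-\dim T\Big)=(\mu_k-\mu_{k+1})\sum_{j\le k}(1-p_j).$$
Finally,
$$\|\Pi_T-\Pi_U\|_F^2=\dim T+k-2\sum_{j\le k}p_j\le2\sum_{j\le k}(1-p_j),$$
which proves the inequality. ∎

### B. Proof of Proposition 6

For the upper bound, use the code of Lemma 2 with $T_i=U_i$. Its signals are bounded as $\epsilon\to0$, so a fixed rescaling gives variance at most one. Receiver $i$ obtains the perturbed basis of $T_i^\epsilon$ using coefficients of size $O(1/|\epsilon|)$. The least-squares estimate has bounded coefficients in that basis.

The loss extends smoothly to $\epsilon=0$, where it takes its minimum $\mathcal L_{\rm lb}$. Its excess is therefore $O(\epsilon^2)$. Take $\epsilon$ to be a suitable constant times $1/\Gamma$.

For the lower bound, suppose by symmetry that (S) fails for $i=3$. Choose a unit vector $u\in U_3$ orthogonal to both $U_3\cap A_3$ and $U_3\cap U_4$. Consider a code satisfying the constraints, with excess loss $\delta$ and received spaces $T_i$. Equation (1) and Lemma 1 give
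$$\|\Pi_{T_i}-\Pi_{U_i}\|_F=O(\sqrt\delta),\qquad \|M_3L-K_3L\Pi_{U_3}\|_F=O(\sqrt\delta).$$

Each signal $v$ entering node 3 has norm at most one, so it lies within $O(\sqrt\delta)$ of $U_3$. It also belongs to $A_3$ or to $T_4$. In the latter case it lies within $O(\sqrt\delta)$ of $U_4$.

For two fixed subspaces, the distance to their intersection is at most a constant times the sum of the distances to them. Hence $|v^\top u|=O(\sqrt\delta)$ for every such $v$, and $\|M_3Lu\|=O(\Gamma\sqrt\delta)$. Therefore
$$0<\sqrt{\mu^{(3)}_k}\le\|K_3Lu\|=O\big((\Gamma+1)\sqrt\delta\big),$$
so $\delta=\Omega(\Gamma^{-2})$. ∎

### C. Proof of Lemma 9

Let $R_d$ be the $d\times d$ matrix with ones on the antidiagonal and zeros elsewhere. Following [11], define the invertible matrix
$$\widehat M=\begin{pmatrix}R_n&0\\ M&R_m\end{pmatrix}.$$
A *corner* is a submatrix formed by the last $p$ rows and the first $q$ columns. Let $\mathcal B$ be the group of invertible real upper triangular matrices of size $m+n$. Multiplication by $\mathcal B$ on either side preserves all corner ranks.

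*Corners and intervals.* In a corner of $\widehat M$, each one from $R_n$ is the only nonzero entry in its row. Each one from $R_m$ is the only nonzero entry in its column. Removing their rows and columns shows that the corner rank is a constant plus the rank of the following block of $M$.

| Case | Rows | Columns |
|---|---|---|
| $p\le m,\ q\le n$ | $[m-p+1,m]$ | $[1,q]$ |
| $p\le m,\ q\ge n$ | $[m-p+1,m+n-q]$ | all |
| $p\ge m,\ q\le n$ | all | $[p-m+1,q]$ |
| $p\ge m,\ q\ge n$ | $[1,m+n-q]$ | $[p-m+1,n]$ |

The nonempty blocks here are exactly those arising in (11) from intervals. So each corner rank of $\widehat M$ is at most that of $\widehat G$. Also, if $\widehat N\in\mathcal B\widehat G\mathcal B$, then $\rho_N=\rho_G$ on intervals.

*Approximating $\widehat M$.* By the Bruhat decomposition, $\widehat M\in\mathcal B\sigma\mathcal B$ and $\widehat G\in\mathcal B\tau\mathcal B$ for permutation matrices $\sigma,\tau$. We use the rank criterion for Bruhat order [15, Theorem 2.1.5]. It says that if every corner rank of $\sigma$ is at most that of $\tau$, then $\sigma$ is reached from $\tau$ by repeatedly exchanging an inverted pair.

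On the two rows and columns concerned, one exchange replaces $R_2$ by $I_2$. For every real $\epsilon\ne0$, upper triangular row and column operations turn $R_2$ into $\left(\begin{smallmatrix}1&0\\ \epsilon&1\end{smallmatrix}\right)$, which tends to $I_2$. Applying this to each exchange shows that $\widehat M$ lies in the Euclidean closure of $\mathcal B\widehat G\mathcal B$.

*Restoring the block form.* Partition a matrix $X$ in the same way as $\widehat M$, and put $Y=X_{22}-X_{21}X_{11}^{-1}X_{12}$. Suppose the leading principal minors of $R_nX_{11}$ and $R_mY$ are nonzero. LU factorization then gives
$$X_{11}=B_1R_nB_2,\qquad Y=B_3R_mB_4,$$
where the $B_j$ are invertible, upper triangular and rational in $X$, and $B_1,B_3$ have unit diagonal. Define $\pi(X)=B_3^{-1}X_{21}B_2^{-1}$. Direct multiplication gives
$$X=\begin{pmatrix}B_1&0\\0&B_3\end{pmatrix}\widehat{\pi(X)}\begin{pmatrix}B_2&B_2X_{11}^{-1}X_{12}\\0&B_4\end{pmatrix}. \tag{13}$$
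The rational map $\pi$ is defined and continuous near every $\widehat N$, and $\pi(\widehat N)=N$.

Consider the rational map $(B,B')\mapsto\pi(B\widehat GB')$ on $\mathcal B\times\mathcal B$. It is defined at $(I,I)$, where its value is $G$. So there is a dense set of pairs on which it is defined and on which every minor that is nonzero in $G$ stays nonzero.

Choose pairs $(B_\ell,B'_\ell)$ from this dense set with $B_\ell\widehat GB'_\ell\to\widehat M$. Then $N_\ell=\pi(B_\ell\widehat GB'_\ell)$ tends to $M$. By (13), $\rho_{N_\ell}=\rho_G$ on intervals. By the choice of minors and (11), $\rho_{N_\ell}\ge\rho_G$ on all sets. ∎
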